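\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Prop.}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\pmax}{\overline{p}}
\newcommand{\ymax}{\overline{y}}
\newcommand{\hSP}[1]{h_{#1}^{(\mathrm{SP})}}
\newcommand{\hSI}[1]{h_{#1}^{(\mathrm{SI})}}
\newcommand{\hMAI}[1]{h_{#1}^{(\mathrm{MAI})}}
\newcommand{\gz}{\gamma_{0,k}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Energy-Efficient Power Control in UWB Networks: A Short Proof of the Equilibrium Theorem, With a Corrected Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the theorem of Bacci, Luise, Poor and Tulino on the existence and uniqueness of the Nash equilibrium for energy-efficient power control with self-interference is revisited. For their packet success model, and for every efficiency function whose optimality equation has a single root, a short proof is given for any number of users, any gains and any power limit. The equilibrium is obtained by maximizing the total power subject to linear constraints, and no fixed-point theorem, iteration or quasi-concavity argument is needed. The original statement, which allows all S-shaped efficiency functions, is shown to be false: a two-user network may have no pure equilibrium, and a one-user network may have two. The weakest condition on each user that ensures a unique equilibrium for all network sizes and power limits is identified, and the proof is carried out under that condition.
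\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{battery-powered} terminal is often better judged by the bits it delivers per Joule than by its data rate. When several such terminals share a channel, the power chosen by each one changes the energy efficiency of all the others. A distributed power control scheme thus defines a game, and the first question about that game is whether it has exactly one equilibrium.

The bits-per-Joule game for flat-fading channels is studied in \cite{goodman,saraydar}, and the role of S-shaped efficiency functions is examined in \cite{rodriguez}. In \cite{bacci}, Bacci, Luise, Poor and Tulino carry the game over to impulse-radio ultrawideband (UWB) networks, where multipath adds self-interference (SI) to the multiple access interference (MAI). Their main result \cite[Theorems 1 and 2]{bacci} states that there is a unique Nash equilibrium, and gives an equation for the signal-to-interference-plus-noise ratio (SINR) that each user aims at. For existence, the authors argue that the utilities are quasi-concave, using higher derivatives at the origin and a second-order test. They then invoke the equilibrium theorem of \cite{debreu,fan,glicksberg}, which rests on topological fixed-point theory. For uniqueness, they appeal to the standard interference functions of Yates \cite{yates}.

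Once the best responses are known, other general tools can be substituted. In \cite{yates}, a fixed point is reached as the limit of a monotone iteration. In \cite[Theorems 6 and 7]{feyz}, standard functions are shown to shrink a logarithmic metric, and a fixed point is found by minimizing the displacement in that metric. In \cite{piotrowski}, positive concave maps are shown to be contractions for the same metric on compact sets.

This work dispenses with all of these tools. The idea is that \emph{the equilibrium is the allocation of largest total power in which no user exceeds its power limit or its target SINR}. At such an allocation every user meets one of its two bounds, since otherwise it could transmit more without pushing anyone else above target. This gives existence, and the comparison of one ratio gives uniqueness. The complete proof, including the derivation of the best responses, is App.~\ref{app:main}. It uses one differentiation and the fact that a continuous function attains its maximum on a compact set.

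The ingredients have precedents. The ratio comparison is the one used by Yates \cite{yates}, and is written out here in full. The change of variable that isolates the SI appears in \cite[eqs.\ (11)--(14)]{zappone}. Solving a complementarity problem with this sign pattern by a linear program is a classical device, going back at least to Cottle and Veinott \cite{cottle}.

One qualification is unavoidable. The result of \cite{bacci} is asserted for every S-shaped efficiency function, and in that generality both existence and uniqueness are false. We prove it for users that are \emph{regular} in the sense of Definition~\ref{def:regular}. Regularity holds on every channel for the packet success model of \cite{bacci}. It also holds whenever the optimality equation has a single root, which is the property on which the proof in \cite{bacci} relies. Conversely, for a user that is not regular, the theorem fails at some power limit even when that user is alone. For an equation of the same form, Le Treust and Lasaulce \cite{letreust} already impose an additional sufficient condition to secure a single root, but we know of no earlier counterexample. The large-system analysis of \cite{bacci} is not considered here.

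Sect.~\ref{sec:problem} recalls the model. Sect.~\ref{sec:game} states the equilibrium theorem. Sect.~\ref{sec:analysis}, which is not needed for its proof, shows that the hypothesis is sharp and examines general S-shaped functions. Sect.~\ref{sec:conclusion} concludes the paper.

\section{Problem Statement}\label{sec:problem}

\subsection{Formulation}

Each of $K$ users selects a power $p_k\in[0,\pmax]$, where $0<\pmax<\infty$. With $\p=[p_1,\dots,p_K]$, user $k$ receives the utility
\begin{equation}\label{eq:utility}
u_k(\p)=\frac{D}{M}R_k\,\frac{f(\gamma_k)}{p_k},
\end{equation}
and $u_k(\p)=0$ if $p_k=0$. Here a packet of $M$ bits carries $D$ information bits, $R_k>0$ is the rate, and $\gamma_k$ is the SINR.

Throughout the paper, the \emph{efficiency function} $f$ is continuously differentiable on $[0,\infty)$ and positive on $(0,\infty)$, with
\[
f(0)=f'(0)=0,\qquad f(+\infty)=1 .
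\]
In \cite{bacci}, $f$ is also increasing and S-shaped, i.e., convex up to some point and concave after it. We assume these two properties only where they are mentioned. The packet success model adopted in \cite{bacci} is
\begin{equation}\label{eq:psr}
f(\gamma)=(1-e^{-\gamma/2})^M,\qquad M\ge2 .
\end{equation}

\subsection{System Model}

The Rake receiver of user $k$ yields
\begin{equation}\label{eq:sinr}
\gamma_k=\frac{\hSP{k}p_k}{\hSI{k}p_k+\sum_{j\ne k}\hMAI{kj}p_j+\sigma^2}.
\end{equation}
The gains are computed from the channel taps and the combining weights in \cite[eqs.\ (6)--(11)]{bacci}. We allow any values with $\hSP{k}>0$, $\hSI{k}\ge0$, $\hMAI{kj}\ge0$ and $\sigma^2>0$. Let\footnote{The bound $\gz\ge1$ accompanies this definition in \cite{bacci}. We read it as a restriction on the channels, and do not need it. The value $\gz=\infty$ means that there is no SI, as in flat fading.}
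\begin{equation}\label{eq:I}
\gz=\frac{\hSP{k}}{\hSI{k}}\in(0,\infty],\qquad
I_k(\p)=\frac{\sigma^2+\sum_{j\ne k}\hMAI{kj}p_j}{\hSP{k}} .
\end{equation}
The quantity $I_k(\p)$ is positive and does not involve $p_k$. In terms of $x=p_k/I_k(\p)$, the SINR \eqref{eq:sinr} equals
\begin{equation}\label{eq:change}
\gamma(x)=\frac{x}{1+x/\gz},
\end{equation}
an increasing bijection from $[0,\infty)$ onto $[0,\gz)$. Hence
\begin{equation}\label{eq:factor}
u_k(\p)=\frac{DR_k}{M\,I_k(\p)}\;g_k\!\left(\frac{p_k}{I_k(\p)}\right),
\qquad g_k(x)=\frac{f(\gamma(x))}{x},\quad g_k(0)=0 .
\end{equation}
User $k$ therefore always maximizes the same function $g_k$. The other users only determine the interval $[0,\pmax/I_k(\p)]$ on which it does so.

\section{The Noncooperative Power Control Game}\label{sec:game}

A \emph{best response} of user $k$ is a maximizer of $u_k$ over $p_k\in[0,\pmax]$, the other powers being fixed. A \emph{Nash equilibrium} is a vector $\p$ in which every entry is a best response. As in \cite{bacci}, only pure strategies are considered.

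\begin{definition}\label{def:regular}
User $k$ is \emph{regular} if $g_k$ has exactly one maximizer $x_k^*$ on $[0,\infty)$ and is strictly increasing on $[0,x_k^*]$.
\end{definition}

This property depends only on $f$ and $\gz$. It permits further local maxima beyond $x_k^*$, so the utility need not be quasi-concave.

\begin{theorem}\label{th:target}
For every efficiency function, $u_k$ attains its maximum over $p_k\ge0$. The maximizing SINRs do not depend on the other powers, lie in $(0,\gz)$, and solve
\begin{equation}\label{eq:target}
f'(\gamma)\,\gamma\,(1-\gamma/\gz)=f(\gamma).
\end{equation}
If \eqref{eq:target} has only one root in $(0,\gz)$, then user $k$ is regular. For the function \eqref{eq:psr}, this is the case for every $\gz\in(0,\infty]$.
\end{theorem}

Theorem~\ref{th:target} is proved in App.~\ref{pr:target}.

The target SINR of a regular user is $\gamma_k^*=\gamma(x_k^*)$, so that $x_k^*=\gamma_k^*/(1-\gamma_k^*/\gz)$. The requirement $\gamma_k\le\gamma_k^*$ is then the linear inequality $p_k\le x_k^*I_k(\p)$.

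\begin{theorem}\label{th:main}
Let all users be regular, as they are under \eqref{eq:psr}. Then the only best response of user $k$ is
\begin{equation}\label{eq:r}
r_k(\p)=\min\{\pmax,\;x_k^*I_k(\p)\},
\end{equation}
and the game has exactly one Nash equilibrium. It is the solution of the linear program
\begin{equation}\label{eq:lp}
\max_{\p\in S}\ \sum_{k=1}^K p_k,\qquad
S=\{\p:\ 0\le p_k\le r_k(\p)\ \text{for all }k\}.
\end{equation}
At the equilibrium, each user attains $\gamma_k^*$ or transmits at power $\pmax$.
\end{theorem}

Theorem~\ref{th:main} is proved in App.~\ref{pr:main}. It does not require the targets to be jointly achievable.

\section{Analysis of the Hypothesis}\label{sec:analysis}

We first show that regularity is forced by the conclusion of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:necessary}
If user $k$ is not regular, there is a power limit $\pmax$ for which the network consisting of user $k$ alone has at least two Nash equilibria.
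\end{proposition}

The proof is in App.~\ref{pr:necessary}. Consequently, any condition on $f$ and $\gz$ that guarantees a unique equilibrium for all network sizes and power limits implies regularity. In this sense, Theorem~\ref{th:main} has the greatest possible generality. The S-shape is not such a condition.

\begin{proposition}\label{prop:counter}
There is a strictly increasing efficiency function, strictly convex up to a point and strictly concave after it, with the following property. In the model of \cite{bacci} with two-path channels and all-Rake receivers, some one-user network has two Nash equilibria, and some two-user network has none.
\end{proposition}

The construction is in App.~\ref{pr:counter}. The step that fails in \cite{bacci} is the claim that \eqref{eq:target} has one positive root; in the example it has three. The cause is that the concave map \eqref{eq:change} can create new inflection points in the convex part of $f$. The next result shows that a mild condition at the origin restores regularity when the SI is weak, which is the case of main interest in \cite{bacci}.

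\begin{proposition}\label{prop:S}
Let $f$ be strictly increasing, convex on $[0,c]$ and concave on $[c,\infty)$, and put
\[
\gamma_f=\sup_{0<\gamma\le c}\ \frac{\gamma^2f'(\gamma)}{\gamma f'(\gamma)-f(\gamma)} .
\]
User $k$ is regular if $\gamma_f<\gz<\infty$, and also if $\gz=\infty$ and the concavity is strict. The threshold $\gamma_f$ is finite whenever $\liminf_{\gamma\to0}\gamma f'(\gamma)/f(\gamma)>1$.
\end{proposition}

The proof is in App.~\ref{pr:S}. The case $\gz=\infty$ is the known flat-fading result \cite{rodriguez}.

Finally, a particular network may have a unique equilibrium even though its users are not regular. This is typical when the power limit is inactive.

\begin{proposition}\label{prop:unsat}
Let $f$ be any efficiency function, and form \eqref{eq:r} and \eqref{eq:lp} with any maximizers $x_k^*$ of the functions $g_k$. If the solution $\p^*$ has $p_k^*<\pmax$ for all $k$, it is a Nash equilibrium. If in addition each $g_k$ has only one maximizer, there is no other equilibrium. For a given $f$, the maximizer is unique for all but countably many values of $\gz$.
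\end{proposition}

The proof is in App.~\ref{pr:unsat}.

\section{Conclusion}\label{sec:conclusion}

For regular users, the energy-efficient power control game with self-interference has a unique Nash equilibrium, namely the largest power allocation that respects the power limit and the SINR targets. This description gives an elementary proof, valid on all channels for the packet success model of \cite{bacci}. Regularity is necessary if the conclusion is to hold for all network sizes and power limits. An S-shaped efficiency function alone ensures neither existence nor uniqueness.

\appendices

\section{}\label{app:main}

\subsection{Proof of Theorem \ref{th:target}}\label{pr:target}

The function $g_k$ is continuous and positive on $(0,\infty)$. It tends to $0$ at the origin, because $\gamma(x)\le x$ and $f(0)=f'(0)=0$. It tends to $0$ at infinity, because $f$ is bounded. So it attains its maximum, and only at points of $(0,\infty)$. Since $x\gamma'(x)=\gamma(1-\gamma/\gz)$, where $\gamma=\gamma(x)$, we have
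\begin{equation}\label{eq:derivative}
x^2g_k'(x)=f'(\gamma)\,\gamma\,(1-\gamma/\gz)-f(\gamma).
\end{equation}
Together with \eqref{eq:factor}, this proves the assertions about the maximizing SINRs.

If \eqref{eq:target} has only one root in $(0,\gz)$, then the maximizer $x_k^*$ is unique and $g_k'$ has no zero in $(0,x_k^*)$. As $g_k(0)<g_k(x_k^*)$, the derivative is positive there, and the user is regular.

For the function \eqref{eq:psr}, equation \eqref{eq:target} reads
\[
M(1-\gamma/\gz)=\frac{e^{\gamma/2}-1}{\gamma/2}=\int_0^1e^{\gamma v/2}\,dv .
\]
The left side is nonincreasing in $\gamma$ and the right side is strictly increasing, so there is no second root.\done

\subsection{Proof of Theorem \ref{th:main}}\label{pr:main}

A regular $g_k$ has the single maximizer $\min\{T,x_k^*\}$ on $[0,T]$. Taking $T=\pmax/I_k(\p)$ in \eqref{eq:factor} gives \eqref{eq:r}. The equilibria are thus the nonnegative solutions of
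\begin{equation}\label{eq:fixed}
p_k=r_k(\p),\qquad k=1,\dots,K,
\end{equation}
and the theorem follows from the next lemma. Inequalities between vectors are entrywise.

\begin{lemma}\label{lem:lp}
For any positive numbers $x_1^*,\dots,x_K^*$, the system \eqref{eq:fixed} has exactly one nonnegative solution $\p^*$, and $\p\le\p^*$ for all $\p\in S$.
\end{lemma}

\emph{Existence.} The set $S$ is compact and contains $\mathbf{0}$, so it has a point $\p^*$ of largest total power. If $p_k^*<r_k(\p^*)$, raise $p_k^*$ to $r_k(\p^*)$. No $r_j$ decreases, so the new vector is in $S$ and has larger total power, which is impossible. Hence $\p^*$ solves \eqref{eq:fixed}.

\emph{Uniqueness.} Let $\q\ge\mathbf{0}$ solve \eqref{eq:fixed}; its entries are positive because $\sigma^2>0$. Let $\p\in S$ and $\lambda=\max_jp_j/q_j$. If $\lambda>1$, then $\pmax<\lambda\pmax$ and, again because $\sigma^2>0$, $I_k(\p)<\lambda I_k(\q)$. Therefore
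\[
p_k\le r_k(\p)<\lambda r_k(\q)=\lambda q_k\qquad\text{for every }k,
\]
contrary to the choice of $\lambda$. So $\p\le\q$. All nonnegative solutions lie in $S$, so any two of them bound each other and coincide.\done

\section{}\label{app:hypothesis}

\subsection{Proof of Prop. \ref{prop:necessary}}\label{pr:necessary}

For a lone user, $I_k$ is constant, and the equilibria correspond to the maximizers of $g_k$ on $[0,T]$, where $T=\pmax/I_k$. Suppose that there is only one for each $T>0$. We show that the user is regular.

Two global maximizers would lie in a common interval $[0,T]$, so there is just one, $x_k^*$. Suppose that $g_k(a)\ge g_k(b)$ for some $0\le a<b\le x_k^*$. Then $m=\max_{[0,b]}g_k$ is attained at some $a'<b$. Since $g_k(b)\le m\le g_k(x_k^*)$, there is a least $T\in[b,x_k^*]$ with $g_k(T)=m$. Both $a'$ and $T$ maximize $g_k$ on $[0,T]$, a contradiction. Hence $g_k$ is strictly increasing on $[0,x_k^*]$.\done

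\subsection{Proof of Prop. \ref{prop:counter}}\label{pr:counter}

\emph{Efficiency function.} Fix any processing gain $N$, write $t=\gamma/N$, and let
\[
f(\gamma)=
\begin{cases}
t^2(37-87t+90t^2)/213, & 0\le t\le1,\\[2pt]
1-173/(213\,t), & t\ge1 .
\end{cases}
\]
At $t=1$, both pieces have the value $40/213$ and the $t$-derivative $173/213$. The second derivative of the first piece is $(74-522t+1080t^2)/213$, which is positive because $522^2<4\cdot74\cdot1080$. The second piece is increasing and strictly concave, and tends to $1$. Since $f(0)=f'(0)=0$, the function $f$ has all the required properties.

\emph{Channels.} Take one pulse position per frame, $N$ frames, and two paths. Let the tap vector and the combining vector of user $k$ both be $[a_k,a_k]^T$, with $a_k>0$. Then \cite[eqs.\ (6)--(11)]{bacci} give
\[
\hSP{k}=2a_k^2,\qquad \hSI{k}=2a_k^2/N,\qquad \hMAI{kj}=3a_j^2/N,
\]
so that $\gz=N$. Use the scaled powers $y_k=2a_k^2p_k/(N\sigma^2)$. Their upper limits $\ymax_k$ can be given any positive values by the choice of the $a_k$. With $J_k=1+\frac32\sum_{j\ne k}y_j$, user $k$ has $t=y_k/(y_k+J_k)$. Its utility is a positive constant times $G(t)/J_k$, where
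\begin{align*}
G(t)&=t(1-t)(37-87t+90t^2)\\
&=4-(1-3t)^2(1-2t)(4-5t).
\end{align*}

\emph{Best responses.} The last expression shows that $G$ increases strictly on $[0,\frac13]$, that $G(\frac13)=G(\frac12)=4$, that $G<4$ on $(\frac13,\frac12)$, and that $G>4$ on $(\frac12,\frac45)$. The values $t=\frac13$ and $t=\frac12$ correspond to $y_k=J_k/2$ and $y_k=J_k$. Hence:
\begin{enumerate}
\item if $\ymax_k<J_k$, the only best response is $\min\{\ymax_k,J_k/2\}$;
\item if $\ymax_k=J_k$, the best responses are $J_k/2$ and $J_k$;
\item if $\ymax_k>J_k$, every best response exceeds $J_k$.
\end{enumerate}

\emph{Two equilibria.} For $K=1$ and $\ymax_1=1$, case 2 applies.

\emph{No equilibrium.} Let $K=2$, $\ymax_1=5$ and $\ymax_2=3$, and suppose that $(y_1,y_2)$ is an equilibrium. In all three cases $y_k\ge\min\{3,J_k/2\}$. So $m=\min\{y_1,y_2\}$ satisfies $m\ge\min\{3,\frac12+\frac34m\}$, which gives $m\ge2$ and $J_1,J_2\ge4$. User 2 is therefore in case 1, and $y_2=\min\{3,J_2/2\}$. User 1 has either $y_1\ge J_1$ or $y_1\le J_1/2$.

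If $y_1\ge J_1$, then $y_1\ge4$, so $J_2\ge7$ and $y_2=3$. This gives $y_1\ge J_1=11/2>\ymax_1$, a contradiction.

If $y_1\le J_1/2$, then $m'=\max\{y_1,y_2\}$ satisfies $m'\le\frac12+\frac34m'$, so $m'\le2$ and $J_1\le4<\ymax_1$. Case 3 gives $y_1>J_1$, again a contradiction.\done

\subsection{Proof of Prop. \ref{prop:S}}\label{pr:S}

For $0<\gamma\le c$,
\[
\gamma f'(\gamma)-f(\gamma)=\int_0^\gamma\bigl(f'(\gamma)-f'(v)\bigr)\,dv>0,
\]
because the integrand is continuous and nonnegative, and equals $f'(\gamma)\ge f(\gamma)/\gamma>0$ at $v=0$. Under either hypothesis on $\gz$, the right side of \eqref{eq:derivative} is therefore positive for $0<\gamma\le c$.

Where $\gamma(x)\ge c$, the function $F(x)=f(\gamma(x))$ is strictly concave. For $\gz=\infty$ this is assumed. For $\gz<\infty$ it holds because $\gamma(x)$ is strictly concave and $f$ is concave and strictly increasing. For $x<z$ in this range,
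\[
zF'(z)-F(z)<xF'(z)-F(x)<xF'(x)-F(x).
\]
Thus $x^2g_k'(x)=xF'(x)-F(x)$ vanishes at most once, and Theorem~\ref{th:target} gives regularity.

Finally, let $E(\gamma)=\gamma f'(\gamma)/f(\gamma)$. The ratio defining $\gamma_f$ equals $\gamma E/(E-1)$. It is continuous on $(0,c]$, and it is bounded near $0$ if $\liminf_{\gamma\to0}E>1$.\done

\subsection{Proof of Prop. \ref{prop:unsat}}\label{pr:unsat}

By Lemma~\ref{lem:lp} and the hypothesis, $p_k^*=x_k^*I_k(\p^*)$ for all $k$. Every user is at an unconstrained maximum, so $\p^*$ is an equilibrium.

Let the maximizers be unique, and let $\q$ be an equilibrium. A user with $q_k>x_k^*I_k(\q)$ would gain by lowering its power to $x_k^*I_k(\q)$. So $\q\in S$, and $\q\le\p^*$ by Lemma~\ref{lem:lp}. It follows that $x_k^*I_k(\q)\le p_k^*<\pmax$, so each user can afford its unconstrained optimum. Hence $\q$ solves \eqref{eq:fixed}, and $\q=\p^*$.

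For the last assertion, put $s=1/\gz>0$. Since $1/x=1/\gamma-s$, the maximum of $g_k$ is
\[
V(s)=\max_{\gamma>0}\ f(\gamma)\,(1/\gamma-s),
\]
where the values $\gamma\ge1/s$ are harmless because they give nonpositive terms. As a maximum of affine functions, $V$ is convex, and so it is differentiable outside a countable set. At a point of differentiability, every maximizer satisfies $f(\gamma)=-V'(s)$. Then $1/\gamma=s-V(s)/V'(s)$, which determines $\gamma$.\done

\end{document}
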